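# Limits of the Johnson–Lindenstrauss Transform for $k$-Center and $\ell_p$ Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Makarychev, Makarychev and Razenshteyn proved that a random projection to $O(p^4\log(k/\varepsilon)/\varepsilon^2)$ dimensions preserves the cost of Euclidean $k$-clustering with $p$-th powers of distances. The difficult part is that the optimum does not shrink. We show that this part cannot be made independent of $p$ without an exponential loss in $k$. For $k\ge3$ and small $\varepsilon$, exactly $\Theta(k\log k/\varepsilon^3)$ dimensions are needed to keep a Gaussian projection from shrinking the optimal $k$-center radius by a factor of $1-\varepsilon$.

For $k\ge 3$ and $p$ between a large constant and $k\log k$, every oblivious linear map on a space of high enough dimension needs $\Omega(p^3/\varepsilon^2)$ rows, even just to estimate the optimal cost. Thus the factor $p^4$ can be improved to $p^3$ at best.

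Both lower bounds come from a point set whose $k$-center radius drops by a factor of $1-\varepsilon$ when any one of $k^{\Omega(k/\varepsilon)}$ points is deleted.

## 1 Introduction

Let $\mathcal C=\{C_1,\dots,C_k\}$ be a partition of a finite set $X\subset\mathbb R^m$. Its cost and its *value* under the $\ell_p$ objective are
$$\operatorname{cost}_p\mathcal C=\sum_{j=1}^k\min_{c_j\in\mathbb R^m}\sum_{x\in C_j}\|x-c_j\|^p,\qquad \operatorname{val}_p\mathcal C=(\operatorname{cost}_p\mathcal C)^{1/p}.$$
The limit $\operatorname{val}_\infty\mathcal C$ is the largest radius of a cluster. We write $\operatorname{opt}_{k,p}(X)$ for the smallest value of a partition into at most $k$ parts. The cases $p=1,2,\infty$ are $k$-medians, $k$-means and $k$-center.

**Dimension reduction.** Makarychev, Makarychev and Razenshteyn [MMR19] showed that $O(p^4\log(k/\varepsilon)/\varepsilon^2)$ dimensions suffice to preserve the cost of all partitions within $1+\varepsilon$. Their theorem covers all Johnson–Lindenstrauss maps with the following property. The Gaussian map has it with $\nu=1/2$.

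**Definition 1.1.** A random linear map $\pi:\mathbb R^m\to\mathbb R^d$ is *$\nu$-sub-Gaussian-tailed* if $\Pr(\|\pi x\|\ge1+t)\le e^{-\nu t^2d}$ for all unit vectors $x$ and all $t>0$.

To keep the optimum from growing, the dimension has to increase with $p$, because a few stretched distances can dominate a high moment. The heart of [MMR19] is the opposite inequality,
$$\operatorname{opt}_{k,p}(\pi X)\ \ge\ (1-\varepsilon)\operatorname{opt}_{k,p}(X).\tag{1}$$
Stretched distances only help here. Moreover, for $p=\infty$, dimension $O(\log k)$ already gives (1) with a constant in place of $1-\varepsilon$ [JKS24]. One might therefore expect (1) to hold in dimension about $\log k/\varepsilon^2$ for all $p$. We show that it does not.

**Our results.** Put $K=k\ln k$ and
$$\Lambda=\min\bigl\{p,\ \sqrt{pK},\ K/\varepsilon\bigr\}.$$

**Theorem 1.2.** For every $\nu>0$ there are $c,d_0,p_0>0$ with the following property. Let $k\ge3$, $p\in[p_0,\infty]$, $0<\varepsilon\le c$, and
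$$d_0\le d\le c\min\{m,\ \Lambda/\varepsilon^2\}.$$
For every $\nu$-sub-Gaussian-tailed $\pi:\mathbb R^m\to\mathbb R^d$, there is a finite set $X\subset\mathbb R^m$ on which (1) fails with probability at least $0.9$.

Some restriction on $\pi$ is needed, since scaling a map up makes (1) easier to satisfy. For two-sided guarantees no restriction is needed, and the projected points may be processed in any way.

**Theorem 1.3.** There are absolute constants $c,p_0>0$ with the following property. Let $k\ge3$, $p\in[p_0,\infty]$ and $0<\varepsilon\le c$, and let $\pi:\mathbb R^m\to\mathbb R^d$ be any random linear map. Suppose that an estimator, given $\pi$ and $(\pi x)_{x\in X}$, returns $(1\pm\varepsilon)\operatorname{opt}_{k,p}(X)$ with probability at least $2/3$ for every finite $X\subset\mathbb R^m$. Then $d\ge c\min\{m,\Lambda/\varepsilon^2\}$.

For $\varepsilon\le1/4$, a $(1\pm\varepsilon)$-estimate of the cost gives a $(1\pm2\varepsilon/p)$-estimate of the value. So for finite $p\ge p_0$ and large $m$, preserving the optimal *cost* requires
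$$d=\Omega\Bigl(\frac{p^2\min\{p,\sqrt{pK}\}}{\varepsilon^2}\Bigr).$$
This is $\Omega(p^3/\varepsilon^2)$ when $p\le K$.

The next theorem shows that the dimension needed for (1) eventually stops growing with $p$.

**Theorem 1.4.** There is an absolute constant $C$ such that, for $k\ge2$ and $\varepsilon\in(0,1/4)$, the Gaussian map satisfies (1) with probability at least $0.9$ on every finite $X$ in each of these cases:

1. $p=\infty$ and $d\ge CK/\varepsilon^3$;
2. $C\varepsilon^{-1}\ln(k/\varepsilon)\le p<\infty$ and $d\ge CK\ln(1/\varepsilon)/\varepsilon^3$.

Let $d^*(k,p,\varepsilon)$ be the least dimension from which on the Gaussian map satisfies (1) with probability at least $0.9$, for all $m$ and $X$.

**Corollary 1.5.** Let $k\ge3$, and let $\varepsilon$ be below a small absolute constant. Then
$$d^*(k,\infty,\varepsilon)=\Theta\Bigl(\frac{k\log k}{\varepsilon^3}\Bigr).$$
For each such fixed $\varepsilon$ and all integers $p\ge1$, we have $d^*(k,p,\varepsilon)=\Theta_\varepsilon(\min\{p+\log k,\ k\log k\})$.

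The lower bounds rest on a fact about coverings by balls. Call $S\subset X$ an *$\varepsilon$-witness* if $\operatorname{opt}_{k,\infty}(S)\ge(1-\varepsilon)\operatorname{opt}_{k,\infty}(X)$.

**Theorem 1.6.** Let $k\ge2$ and $0<\varepsilon\le10^{-7}$. Every finite Euclidean set has an $\varepsilon$-witness of size at most $k^{2k/\varepsilon}$. Some finite Euclidean set has only $\varepsilon$-witnesses of size $k^{\Omega(k/\varepsilon)}$.

| Reference | Range of $p$ | Bound on $d^*(k,p,\varepsilon)$ |
|---|---|---|
| [MMR19] | finite | $O((\log k+p\log\frac1\varepsilon+p^2)/\varepsilon^2)$ |
| [CW22] | integer | $O((\log k+p\log\frac1\varepsilon)/\varepsilon^2)$ |
| [MMR19] | any | $\Omega(\log k/\varepsilon^2)$ |
| This work | $p_0\le p\le K$ | $\Omega(p/\varepsilon^2)$ |
| This work | $p\ge K/\varepsilon^2$ | $\Omega(K/\varepsilon^3)$ and $O(K\log\frac1\varepsilon/\varepsilon^3)$ |
| This work | $p=\infty$ | $\Theta(K/\varepsilon^3)$ |

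*Figure 1: Dimension needed for (1), for $k\ge3$ and small $\varepsilon$. Here $\varepsilon$ is the relative error in the value.*

For $K<p<K/\varepsilon^2$, a gap of at most $\varepsilon^{-1/2}\log(1/\varepsilon)$ remains. Our dimension lower bounds do not cover $k=2$, and they give nothing new for $p=1,2$.

**Related work.** The lower bounds in [MMR19] use instances with $k+1$ points, where the value is determined by one pairwise distance. Narayanan, Silwal, Indyk and Zamir [NSIZ21] showed that $\Omega(\log k)$ dimensions remain necessary for sets of constant doubling dimension.

Charikar and Waingarten [CW22] derived the second bound in Figure 1 from coresets. It preserves the optimal value in both directions. For $p_0\le p\le K$, our results show that its dependence on $p$ is optimal up to the factor $\log(1/\varepsilon)$. They also showed that projection can shrink the optimum when the center must be a data point. Our centers are unrestricted.

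The closest work on $k$-center is by Jiang, Krauthgamer and Sapir [JKS24]. They showed that stretching forces the dimension of a two-sided guarantee to grow with $|X|$. They bounded shrinkage up to a constant factor using a witness of $k+1$ points, and we borrow the word "witness" from them. By Theorem 1.6, witnesses for factors close to $1$ can be exponentially larger.

The upper bound in Theorem 1.6 is implicit in the $k$-center algorithms of Bădoiu, Har-Peled and Indyk [BHI02] and Bădoiu and Clarkson [BC03]. Part 1 of Theorem 1.4 follows quickly from it. Part 2 adapts the initial radii and sampled requests of Abbasi et al. [ABB+23].

### 1.1 Proof Overview

Among $e^L$ distances with independent directions, a projection to $\mathbb R^d$ typically shortens one by a fraction of about $\sqrt{L/d}$. It lengthens others by a similar amount. So we want $e^L$ optimal clusterings, each with its own bottleneck distance and with slack everywhere else. Then one shortened bottleneck lowers the optimum, and the lengthened distances do no harm.

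**Critical points.** We arrange points in a tree. Each point other than the root has an *owner*, a ball that covers it by default. Another ball can cover the point by moving a distance of about $\varepsilon$ towards it. In doing so it loses one of the point's children, which it owns. That child must then be covered by a ball other than its owner, and so on down the tree.

A ball can make only $O(1/\varepsilon)$ such moves, so a tree of depth $O(k/\varepsilon)$ cannot be covered. However, deleting a node at a suitable depth $\Theta(k/\varepsilon)$ lets the chain of moves end there. All other points are then covered with slack. There are $k^{\Omega(k/\varepsilon)}$ such *critical* nodes.

**A spare cluster.** We add one more cluster and one more point, placed so that the new cluster can just reach any single critical point. Each critical point now gives an optimal clustering. Thus $L\approx k\log k/\varepsilon$, and $\sqrt{L/d}\approx\varepsilon$ when $d\approx k\log k/\varepsilon^3$.

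**Hiding the contraction.** To handle general linear maps, we first apply a random near-isometry to the instance. Its projection then has almost the same law as if one random bottleneck had been shortened beforehand.

## 2 Preliminaries

Images of finite sets are counted with multiplicity. For a clustering of $n$ points, $\operatorname{val}_\infty\le\operatorname{val}_p\le n^{1/p}\operatorname{val}_\infty$. The *Gaussian map* into $\mathbb R^d$ has independent $\mathcal N(0,1/d)$ entries. We use two classical results.

**Theorem 2.1** ([JL84, IM98]). If $\varepsilon\in(0,1/2)$ and $d\ge C\ln(n+1)/\varepsilon^2$, then with probability at least $0.99$ the Gaussian map preserves all distances in a given $n$-point set within a factor of $1+\varepsilon$.

**Theorem 2.2** (Kirszbraun [Kir34]). A Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same Lipschitz constant.

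As observed in [MMR19], applying the extension to the centers gives
$$\operatorname{val}_p\varphi(\mathcal C)\le\lambda\operatorname{val}_p\mathcal C\qquad\text{whenever $\varphi$ is $\lambda$-Lipschitz on the data.}\tag{2}$$
We also use the variance formula. For weights $\mu_i\ge0$ with sum $1$,
$$\min_c\sum_i\mu_i\|x_i-c\|^2=\sum_{i<j}\mu_i\mu_j\|x_i-x_j\|^2.\tag{3}$$

## 3 Dimension reduction shrinks the optimum

We derive the dimension lower bounds from a geometric statement and a probabilistic one. They are proved in Sections 4 and 5.

### 3.1 Theorems 3.1 and 3.2

For integers $q\ge2$ and $h\ge1$, we write
$$L=hq\ln q,\qquad\gamma=10^{-7}/h.$$

**Theorem 3.1.** There is an absolute constant $A_0$ such that, for $p\in[A_0hL,\infty]$, the following objects exist in some $\mathbb R^{m_0}$:

- a set $Y$ of at most $e^{10^4L}$ points of norm at most $3$, and a point $y_0\in Y$;
- points $x_w\in Y$ and orthonormal vectors $g_w$, indexed by a set $W$ with $|W|\ge e^{L/2}$.

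They have these properties.

1. $\operatorname{opt}_{q+1,p}(Y)=\sqrt2$.
2. $\|x_w-y_0\|^2\le8$ and $\langle x_w-y_0,g_w\rangle\ge0.99$ for all $w\in W$.
3. Let $s,t\in[0,\gamma/10]$, and let $\varphi$ be a $(1+s)$-Lipschitz map from $Y$ to a Euclidean space. If $\|\varphi(x_w)-\varphi(y_0)\|\le(1-t)\|x_w-y_0\|$ for some $w\in W$, then
$$\operatorname{opt}_{q+1,p}(\varphi Y)\le\sqrt2\,(1-t/4+e^{-L}s).$$

**Theorem 3.2.** Let $(g_w)_{w\in W}$ be orthonormal in $\mathbb R^{m_0}$, let $\eta\in(0,1/4]$, and put $D_w=I-\eta g_wg_w^{\mathsf T}$. Let $\pi:\mathbb R^m\to\mathbb R^d$ be a random linear map with $d\le m$, let $\Gamma:\mathbb R^{m_0}\to\mathbb R^m$ be the Gaussian map, and let $w$ be uniform in $W$, all independent. Then the total variation distance between $(\pi,\pi\Gamma)$ and $(\pi,\pi\Gamma D_w)$ is at most $\frac12\sqrt{e^{4\eta^2d}/|W|}$.

### 3.2 One shortened distance lowers the optimum

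**Lemma 3.3.** Let $A$ be sufficiently large. Suppose that $k\ge q+1$ and
$$L\ge A,\qquad p\ge AhL,\qquad d\ge Ah^2L,\qquad m\ge Ad.\tag{4}$$
Put $\eta=\frac14\sqrt{L/d}$. Let $\varepsilon\le\eta/200$, and let $\pi:\mathbb R^m\to\mathbb R^d$ be a random linear map.

(a) No estimator as in Theorem 1.3 exists.

(b) If $\pi$ is $\nu$-sub-Gaussian-tailed, then (1) fails on some finite $X$ with probability at least $0.9$.

The constant $A$ is absolute in (a) and depends only on $\nu$ in (b).

*Proof.* Take the objects of Theorem 3.1, and let $\Gamma,w,D_w$ be as in Theorem 3.2. By (4), $\eta\le1/(4h\sqrt A)$, so we can make $\eta/\gamma$ as small as we wish.

Fix a set $Z\subset\mathbb R^m$ of $k-q-1$ points at distance at least $100$ from the origin and from each other. Consider the random instances
$$X_0=\Gamma Y\cup Z,\qquad X_1=\Gamma D_wY\cup Z.$$
We have $4\eta^2d=L/4$. So Theorem 3.2 bounds the total variation distance between $(\pi,\pi X_0)$ and $(\pi,\pi X_1)$ by $\frac12e^{-L/8}\le0.01$.

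The map $D_w$ is $1$-Lipschitz. By property 2,
$$\|D_w(x_w-y_0)\|^2\le\|x_w-y_0\|^2-0.98(2\eta-\eta^2)\le(1-\eta/10)^2\|x_w-y_0\|^2.\tag{5}$$
Property 3 then gives $\operatorname{opt}_{q+1,p}(D_wY)\le\sqrt2(1-\eta/40)$.

Let $\mathcal E$ be the event that $\Gamma$ preserves all distances in $\{0\}\cup Y\cup D_wY$ within a factor of $1+\eta/1000$. Since $m\ge AL/(16\eta^2)$, Theorem 2.1 gives $\Pr(\mathcal E)\ge0.99$. On $\mathcal E$, the sets $\Gamma Y$ and $\Gamma D_wY$ lie in the ball of radius $4$ and have $(q+1)$-clusterings of value at most $2$. Hence the points of $Z$ are singletons in optimal clusterings of $X_0$ and $X_1$. By (2), on $\mathcal E$ we have
$$\operatorname{opt}_{k,p}(X_0)\ge\sqrt2\,(1-\eta/1000),\qquad\operatorname{opt}_{k,p}(X_1)\le\sqrt2\,(1-\eta/50).\tag{6}$$

(a) The output of an estimator would exceed $\sqrt2(1-\eta/100)$ with probability at least $2/3-0.01$ on $X_0$, and at most $1/3+0.01$ on $X_1$. This contradicts the total variation bound.

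(b) Condition on $\Gamma$ and $w$. The map $\pi$ stretches a given distance by more than $1+a\eta$ with probability at most $e^{-\nu a^2L/16}$. By a union bound, there is $a=a(\nu)$ such that $\pi$ is $(1+a\eta)$-Lipschitz on $\Gamma D_wY$ with probability at least $0.99$. Since $L\ge A$, it stretches the single vector $\Gamma D_w(x_w-y_0)$ by at most $1+\eta/100$ with probability at least $0.99$.

Suppose that these two events and $\mathcal E$ occur. By (5), the map $\varphi=\pi\Gamma D_w$ satisfies the hypotheses of property 3 with $s=(a+1)\eta$ and $t=\eta/12$. Here we take $A$ so large that $s,t\le\gamma/10$ and $e^{-L}s\le\eta/2000$. Therefore
$$\Pr\bigl(\operatorname{opt}_{k,p}(\pi X_1)\le\sqrt2\,(1-\eta/50)\bigr)\ge0.97.$$
The same event for $X_0$ has probability at least $0.96$. Together with (6), this shows that (1) fails on $X_0$ with probability at least $0.95$ over $\pi$ and $\Gamma$. Fixing a suitable $\Gamma$ completes the proof. ∎

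### 3.3 Proof of main results

*Proof of Theorems 1.2 and 1.3.* Assume that $p\ge p_0$, $\varepsilon\le c$ and $d_0\le d\le c\min\{m,\Lambda/\varepsilon^2\}$. We choose $q$ and $h$ so that Lemma 3.3 applies.

Put $M=\min\{p,d\}/A$. Let $q$ be the largest integer in $[2,k-1]$ with $Q:=q\ln q\le M$. It exists when $p_0$ and $d_0$ are large. Since $(q+1)\ln(q+1)\le3q\ln q$, we have $Q\ge\min\{M,K\}/3$. Let
$$h=\Bigl\lfloor\min\Bigl\{\bigl(\tfrac{p}{AQ}\bigr)^{1/2},\ \bigl(\tfrac{d}{AQ}\bigr)^{1/3}\Bigr\}\Bigr\rfloor\ge1.$$
Then $L=hQ$ satisfies $p\ge AhL$ and $d\ge Ah^2L$. Also $m\ge Ad$ if $c\le1/A$.

If $M\le K$, then $L\ge M/3$. Otherwise $Q\ge K/3$. In both cases
$$L\ge c_A\min\bigl\{p,\ d,\ \sqrt{pK},\ (dK^2)^{1/3}\bigr\},\tag{7}$$
where $c_A>0$ depends only on $A$. In particular, $L\ge A$ when $p_0$ and $d_0$ are large.

Our assumptions bound $\varepsilon^2d$ by each of $cp$, $c^2d$ and $c\sqrt{pK}$. They also give
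$$\varepsilon^2d=(\varepsilon^3d)^{2/3}d^{1/3}\le c^{2/3}(dK^2)^{1/3}.$$
For small $c$, (7) therefore yields $L\ge800^2\varepsilon^2d$, that is, $\varepsilon\le\eta/200$.

Part (b) of Lemma 3.3 now proves Theorem 1.2, and part (a) proves Theorem 1.3 for $d\ge d_0$. For $d<d_0$, pad $\pi$ with zero rows and divide $c$ by $d_0$. ∎

*Proof of Corollary 1.5.* For $p=\infty$, combine Theorem 1.2 with Theorem 1.4, which is proved in Section 6.

Now fix $\varepsilon$. The upper bound $O_\varepsilon(p+\log k)$ is from [CW22], and Theorem 1.4 gives $O_\varepsilon(K)$ once $p$ exceeds $O_\varepsilon(\log k)$. Theorem 1.2 gives the lower bound $\Omega(\min\{p,K\})$. The lower bound $\Omega(\log k)$ is the known one. On a regular simplex with $k+1$ vertices, the optimum is determined by the shortest edge. A Gaussian map halves each of $\lfloor k/2\rfloor$ disjoint edges independently with probability $e^{-O(d)}$. ∎

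## 4 Sets with many critical points

### 4.1 Main Geometric Lemma

Fix $q\ge2$ and $h\ge1$, and set
$$\alpha=\frac1{50},\quad\beta=\sqrt{1-\alpha^2},\quad\tau=\frac1{3200h},\quad\sigma=\frac\tau{200},\quad\delta=\tau+2\sigma,\quad H=\frac q\tau.$$

We define a rooted tree of depth $H$ in which every node $a$ has an *owner* $o(a)$. The root has owner $0$. A node $a$ of depth less than $H$ has two children $(a,j,+)$ and $(a,j,-)$ for every $j\in\{1,\dots,q\}\setminus\{o(a)\}$. These two children have owner $j$, and we call them *twins*.

Take an orthonormal family consisting of $f_0,\dots,f_q$, a vector $e$, a vector $e_{a,j}$ for every pair of twins, and a vector $u_a$ for every node. For the root $a$, put $g_a=v_a=e$. For a child $b=(a,j,\pm)$, put
$$g_b=\pm e_{a,j},\qquad v_b=\beta g_b-\alpha v_a.$$
Every $v_a$ is a unit vector. If $a$ is an ancestor of $b$, $t$ levels above it, then $\langle v_a,v_b\rangle=(-\alpha)^t$.

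The set $X$ consists of a point $x_a$ for every node and $q$ *anchors* $y_1,\dots,y_q$:
$$x_a=v_a+\delta f_{o(a)}+\tau u_a,\qquad y_j=(1+\tau+\sqrt2)f_j.$$
The terms $\tau u_a$ will be needed only in Section 4.2. Note that $|X|+1\le(2q)^{H+1}\le e^{10^4L}$.

Let $T=qh$. Let $W$ consist of the nodes $w$ of depth $T$ with last sign $+$ such that each of $1,\dots,q$ owns exactly $h$ nodes on the path to $w$. The vectors $g_w$, $w\in W$, are orthonormal.

To count $W$, concatenate $h$ permutations of $1,\dots,q$ so that consecutive entries differ. This gives at least $(q!/2)^h$ sequences of owners, and there are $2^{T-1}\ge2^h$ choices of signs. Hence
$$|W|\ge(q!)^h\ge q^{qh/2}=e^{L/2}.$$

**Lemma 4.1.** We have $\operatorname{opt}_{q,\infty}(X)>\sqrt2$. For every $w\in W$, we have $\operatorname{opt}_{q,\infty}(X\setminus\{x_w\})\le\sqrt2\,(1-\gamma)$.

*Proof.* **The whole set cannot be covered.** Suppose that closed balls $B_1,\dots,B_q$ of radius $\sqrt2$ cover $X$. The anchors are more than $2\sqrt2$ apart, so we may assume that $y_j\in B_j$. The center $c_j$ of $B_j$ then satisfies $\langle c_j,f_j\rangle\ge1+\tau$.

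Let $z_j$ be the projection of $c_j$ to the span of the vectors $g_a$. Suppose that $x_a\in B_j$, and put $\xi=\tau-\delta\cdot\mathbf 1\{o(a)=j\}$. Keeping only the components along $f_j$ and in this span, we get
$$2\ge(1+\xi)^2+\|v_a-z_j\|^2\ge2+2\xi-2\langle v_a,z_j\rangle+\|z_j\|^2.$$
Since $\tau-\delta=-\alpha\tau/2$, the condition $x_a\in B_j$ implies
$$\langle v_a,z_j\rangle\ge\tau+\tfrac12\|z_j\|^2\quad\text{if }j\ne o(a),\tag{8}$$
$$\langle v_a,z_j\rangle\ge-\alpha\tau/2\quad\text{if }j=o(a).\tag{9}$$

Call $a$ *stray* if it is the root or $x_a\notin B_{o(a)}$. Let $a$ be a stray node of depth less than $H$. Then $x_a\in B_j$ for some $j\ne o(a)$. The vectors $v_b$ of the twins $b=(a,j,\pm)$ average to $-\alpha v_a$. By (8), one of these twins has $\langle v_b,z_j\rangle\le-\alpha\tau$. By (9), it is stray.

So there is a path of $H+1>q/\tau$ stray nodes. Some ball $B_j$ contains the points of $N>1/\tau$ of them, and (8) holds for each of these. The average $\bar v$ of their vectors $v_a$ satisfies
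$$\|\bar v\|^2\le\frac1N\cdot\frac{1+\alpha}{1-\alpha}<2\tau.$$
Averaging (8) gives $\tau\le\langle\bar v,z_j\rangle-\frac12\|z_j\|^2\le\frac12\|\bar v\|^2<\tau$, a contradiction.

**Deleting one point leaves slack.** Let $a_0,a_1,\dots,a_T=w$ be the path from the root. For $t\ge1$, let $j_t=o(a_t)$ and let $a_t'$ be the twin of $a_t$. Define
$$z_j=2\tau\sum_{t:\,j_t=j}\bigl(g_{a_{t-1}}+g_{a_t'}\bigr),\qquad c_j=(1+\tau+\sigma)f_j+z_j.$$
Since $j_t\ne j_{t+1}$, the $2h$ vectors in the sum are orthonormal. Thus $\|z_j\|^2=8h\tau^2=\sigma/2$, and $|\langle g_a,z_j\rangle|\le2\tau$ for all nodes $a$. Induction on depth gives $|\langle v_a,z_j\rangle|\le2.5\tau$. Consequently,
$$|\langle v_a-g_a,z_j\rangle|\le2\tau(1-\beta)+2.5\alpha\tau\le\tau/16.\tag{10}$$

We check that every point except $x_w$ is within squared distance $2-\sigma/2$ of a center.

*Anchors.* We have $\|y_j-c_j\|^2=(\sqrt2-\sigma)^2+\sigma/2\le2-\sigma/2$.

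*Nodes on the path.* Let $a=a_{t-1}$ with $1\le t\le T$, and let $j=j_t$. By (10), $\langle v_a,z_j\rangle\ge1.9\tau$. Hence
$$\|x_a-c_j\|^2\le(1+\tau+\sigma)^2+\delta^2+\tau^2+1-3.8\tau+\sigma/2\le2-\tau.$$

*Nodes off the path.* Let $b$ be such a node, with parent $a$ and owner $j$. We claim that $\langle v_b,z_j\rangle\ge-\sigma/4$.

If $b=a_t'$ for some $t$, then $\langle g_b,z_j\rangle=2\tau$, and the claim follows from (10). Otherwise $g_b\perp z_j$, so $\langle v_b,z_j\rangle=-\alpha\langle v_a,z_j\rangle$. Now $\langle g_a,z_j\rangle$ is positive only if $a=a_{t-1}$ or $a=a_t'$ for some $t$ with $j_t=j$. In the first case, $b$ would be $a_t$ or $a_t'$. In the second, $b$ would have the same owner as its parent. Both are impossible. So (10) gives $\langle v_a,z_j\rangle\le\tau/16$, and the claim follows because $\alpha\tau/16=\sigma/4$.

Using the claim and $\tau^2\le\sigma/16$, we obtain
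$$\|x_b-c_j\|^2=(1-\sigma)^2+\tau^2+1-2\langle v_b,z_j\rangle+\sigma/2\le2-\sigma+\sigma^2+\tau^2\le2-\sigma/2.$$

Finally, $\sqrt{2-\sigma/2}\le\sqrt2\,(1-\sigma/8)\le\sqrt2\,(1-\gamma)$. ∎

Take $q=k$ and $h=\lfloor10^{-7}/\varepsilon\rfloor$. Then $\gamma\ge\varepsilon$, so every $\varepsilon$-witness of $X$ contains all the points $x_w$. This proves the lower bound in Theorem 1.6.

### 4.2 Proof of Theorem 3.1

Let $\theta=(1-\gamma/4)^{p-1}$ and $\kappa=2^{1-1/p}$, with $\theta=0$ and $\kappa=2$ for $p=\infty$. A cluster of two points at distance $r$ has value $r/\kappa$. Recall that $p\ge A_0hL$, $h\le L$ and $|X|\le e^{10^4L}$. For large $A_0$, it follows that
$$|X|^{1/p}\le1+\frac\gamma2,\qquad\kappa\ge1.99,\qquad\theta\le\min\Bigl\{e^{-L},\ \frac\gamma{100},\ \frac{\tau}{8\sqrt{|X|}}\Bigr\}.$$

For $w\in W$, let $R_w=\operatorname{opt}_{q,p}(X\setminus\{x_w\})$. By Lemma 4.1, $R_w\le\sqrt2(1-\gamma/2)$. Write $F(P,R)=\|(P,R)\|_p$, and define $P_w>0$ by $F(P_w,R_w)=\sqrt2$. Then
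$$\sqrt2\,(1-\theta)\le P_w\le\sqrt2.$$

We place a new point $y_0$ so that the cluster $\{y_0,x_w\}$ has value exactly $P_w$. Let $f_*$ be a new orthonormal direction, and put
$$y_0=\ell f_*+\sum_{w\in W}\zeta_wu_w,\qquad\zeta_w=\frac{\kappa^2(2-P_w^2)}{2\tau}.$$
We have $0\le\zeta_w\le8\theta/\tau$, so $\sum_w\zeta_w^2\le1$. All points $x_a$ have the same squared norm $1+\delta^2+\tau^2$. So we can choose $\ell$ with $\|y_0\|^2+\|x_a\|^2=2\kappa^2$. Then
$$\|y_0-x_w\|=\kappa P_w\quad(w\in W),\qquad\|y_0-x_a\|=\kappa\sqrt2\quad(a\notin W),\qquad\|y_0-y_j\|>\kappa\sqrt2.$$
Let $Y=X\cup\{y_0\}$. All its points have norm at most $3$. Property 2 holds because $\kappa^2P_w^2\le8$ and $\langle x_w-y_0,g_w\rangle=\beta$.

**Property 1.** Let $\mathcal C_w$ consist of $\{y_0,x_w\}$ and an optimal $q$-clustering of $X\setminus\{x_w\}$. Its value is $F(P_w,R_w)=\sqrt2$. Now take any $(q+1)$-clustering, and let $S$ be the cluster of $y_0$.

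- If $S=\{y_0\}$, the value exceeds $\sqrt2$ by Lemma 4.1.
- If $S$ contains a point of $X\setminus\{x_w:w\in W\}$, this point and $y_0$ already have value at least $\sqrt2$.
- If $S=\{y_0,x_w\}$ with $w\in W$, the value is at least $F(P_w,R_w)=\sqrt2$.
- Otherwise $S$ contains $x_w$ and $x_{w'}$ for distinct $w,w'\in W$. Their components along $g_w$ and $g_{w'}$ give $\|x_w-x_{w'}\|^2\ge2\beta^2\ge1.9$. Their squared distances to $y_0$ are at least $7.8$. Apply (3) to $y_0,x_w,x_{w'}$ with weights $\frac12,\frac14,\frac14$. The squared radius of $S$ is at least $7.8/4+1.9/16>2$.

**Property 3.** By (2), the value of $\varphi(\mathcal C_w)$ is at most $F((1-t)P_w,(1+s)R_w)$. On the segment from $(P_w,R_w)$ to $((1-t)P_w,(1+s)R_w)$ we have
$$\frac RP\le\frac{(1+\gamma/10)(1-\gamma/2)}{(1-\gamma/10)(1-\theta)}\le1-\frac\gamma4.$$
For finite $p$, on this segment $\partial F/\partial P=(P/F)^{p-1}\ge1/2$ and $\partial F/\partial R=(R/F)^{p-1}\le\theta$. The same bounds hold for $p=\infty$, where $F=P$. The value is therefore at most
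$$\sqrt2-tP_w/2+\theta sR_w\le\sqrt2\,(1-t/4+e^{-L}s).\qquad∎$$

## 5 Hidden contraction

We prove Theorem 3.2 by the standard second-moment argument for detecting a sparse Gaussian signal [IS03]. See [ANPW13] for an earlier use of this method against linear sketches.

*Proof.* Condition on $\pi$. Write $\pi=\pi'U$, where $U$ is a $d\times m$ matrix with orthonormal rows. The matrix $G=\sqrt m\,U\Gamma$ has independent standard Gaussian entries, and it suffices to compare $G$ with $GD_w$.

The vectors $Gg_w$, $w\in W$, are independent standard Gaussians in $\mathbb R^d$. They are also independent of the restriction of $G$ to the orthogonal complement of all the $g_w$. Multiplication by $D_w$ scales $Gg_w$ by $1-\eta$ and changes nothing else.

Let $\psi$ be the density of $\mathcal N(0,(1-\eta)^2I_d)$ with respect to $\mathcal N(0,I_d)$. For uniformly random $w$, the law of $GD_w$ has density
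$$\Psi=\frac1{|W|}\sum_{w\in W}\psi(Gg_w)$$
with respect to the law of $G$. The summands are independent and have mean $1$. A Gaussian integral gives
$$\mathbb E\psi^2=\bigl(1-(2\eta-\eta^2)^2\bigr)^{-d/2}\le e^{4\eta^2d}.$$
Hence the total variation distance is $\frac12\mathbb E|\Psi-1|\le\frac12\sqrt{e^{4\eta^2d}/|W|}$. ∎

## 6 Witnesses

In this section we prove Theorem 1.4 and the upper bound in Theorem 1.6. The case of zero optimum is trivial, so we scale the optimum to $1$.

### 6.1 The $k$-center objective

We follow [BHI02, BC03]. Build a tree whose nodes are tuples $(S_1,\dots,S_k)$ of subsets of $X$, starting from empty sets. A node is a leaf if some $S_j$ has radius at least $1-\varepsilon$. At any other node, choose $x\in X$ at distance at least $1$ from the centers of the smallest balls enclosing the nonempty $S_j$. The $j$-th child is obtained by adding $x$ to $S_j$.

Suppose that the smallest ball enclosing $S_j$ has center $c$ and radius $\rho$. Then $c$ is a convex combination of points of $S_j$ at distance $\rho$ from it. So every point $c'$ is at squared distance at least $\rho^2+\|c-c'\|^2$ from some point of $S_j$. If the radius $\rho'$ after adding $x$ is less than $1$, it follows that $\rho'^2\ge\rho^2+(1-\rho')^2$. Hence
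$$\frac1{1-\rho'}\ge\frac1{1-\rho}+\frac12.$$
At an internal node, every $S_j$ thus has fewer than $2/\varepsilon-1$ points, and the tree has depth at most $2k/\varepsilon$.

Let $S$ be the set of all chosen points, so that $|S|\le k^{2k/\varepsilon}$. A partition of $S$ into $k$ parts determines a path to a leaf, so one of its parts has radius at least $1-\varepsilon$. This completes the proof of Theorem 1.6. Applying Theorem 2.1 and (2) to an $(\varepsilon/2)$-witness proves part 1 of Theorem 1.4.

### 6.2 Finite $p$

Here we use a random witness.

**Lemma 6.1.** Let $k\ge2$, $\varepsilon\in(0,1/10)$, $C\varepsilon^{-1}\ln(k/\varepsilon)\le p<\infty$ and $\operatorname{opt}_{k,p}(X)=1$. There is a random set $S\subset X$ with $\ln|S|=O(K\varepsilon^{-1}\ln(1/\varepsilon))$ and the following property. Fix any $\chi:X\to\{1,\dots,k\}$ and any $r:X\to[0,\infty)$ with $\|r\|_p\le1-2\varepsilon$. With probability at least $0.99$, there are no points $c_1,\dots,c_k\in\mathbb R^m$ with
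$$\|x-c_{\chi(x)}\|\le r(x)\quad\text{for all }x\in S.\tag{11}$$

*Proof of Theorem 1.4, part 2.* Draw $S$ independently of $\pi$. Suppose that $\operatorname{opt}_{k,p}(\pi X)<1-3\varepsilon$. Let $\chi$ be an optimal clustering of $\pi X$, and let $r(x)$ be $1+\varepsilon$ times the distance from $\pi x$ to its center. Then $\|r\|_p\le1-2\varepsilon$, and neither $\chi$ nor $r$ depends on $S$.

If $\pi$ preserves the distances in $S$ within $1+\varepsilon$, Theorem 2.2 lifts the centers to points satisfying (11). By Lemma 6.1 and Theorem 2.1, $\operatorname{opt}_{k,p}(\pi X)<1-3\varepsilon$ therefore has probability at most $0.02$. Replace $\varepsilon$ by $\varepsilon/3$. ∎

*Proof of Lemma 6.1.* Choose an integer $N=O(\varepsilon^{-1}\ln(1/\varepsilon))$ with $N\ge25$ and
$$\varepsilon N>2+\ln(N^3/\varepsilon^2).\tag{12}$$

**Seeds.** Let $B(x,t)$ be the set of points of $X$ within distance $t$ of $x$, and put
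$$\lambda(x)=\min\{t:\ t^p|B(x,t)|\ge1\}.$$
Scan $X$ in nondecreasing order of $\lambda$. Make $x$ a *seed* if it is farther than $4\lambda(x)$ from all earlier seeds. Then every $x$ is within $4\lambda(x)$ of a seed $z$ with $\lambda(z)\le\lambda(x)$.

The closed Euclidean balls of radius $2\lambda(z)$ around the seeds are disjoint. Each contains an optimal center, since otherwise $B(z,\lambda(z))$ alone would cost more than $1$. So there are $k'\le k$ seeds $z_1,\dots,z_{k'}$.

**The tree.** A *request* is a pair $(x,\rho)$, and its weight is $\rho^{-2}$. A node consists of $k$ lists of requests. Let $v_i$ denote the weighted mean of the points in list $i$, when this list is nonempty.

At the root, list $i\le k'$ holds one request $(x_i,\lambda(z_i))$, with $x_i$ uniform in $B(z_i,\lambda(z_i))$. The other lists are empty. At a node of depth less than $kN$, let $\Delta(x)$ be the distance from $x$ to the nearest mean. Then $\|\Delta\|_p\ge1$. Draw $x$ with probability proportional to $\Delta(x)^p$. The $j$-th child appends $(x,\Delta(x))$ to list $j$.

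Let $S$ consist of all points in all requests, so that $|S|\le k+k^{kN}$.

**A good path.** Call a request *valid* if $r(x)\le(1-\varepsilon)\rho$. Both at the root and at later nodes, a given request $(x,\rho)$ is drawn with probability at most $\rho^p$. So, conditionally on the past, a request is invalid with probability at most $\|r\|_p^p/(1-\varepsilon)^p\le e^{-\varepsilon p}$.

An appended request has $\lambda(x)>2\rho$ with probability at most $k2^{-p}$. To see this, consider the set $V$ of points that have a given nearest mean and satisfy $\lambda>2\Delta$. Let $x\in V$ maximize $\Delta$. Then $V\subset B(x,2\Delta(x))$, and the definition of $\lambda$ gives $\Delta(x)^p|V|<2^{-p}$.

If the root requests are valid and (11) holds, then $\|c_{\chi(x_i)}-z_i\|\le2\lambda(z_i)$, which forces the labels $\chi(x_i)$ to be distinct. So we may assume that they are distinct, and rename the labels so that $\chi(x_i)=i$. Follow the path on which every drawn point $x$ is appended to list $\chi(x)$. With probability at least
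$$1-k(N+1)(e^{-\varepsilon p}+k2^{-p})\ge0.99,$$
all requests on this path are valid, and all appended ones satisfy $\lambda(x)\le2\rho$.

Assume this, and suppose that (11) holds. Stop as soon as some list $j$ has $N$ appended requests. We derive a contradiction.

**The radii in list $j$ are comparable.** Each list has at most $N+1$ requests, and each request in list $i$ satisfies $\rho^{-2}\|x-c_i\|^2\le(1-\varepsilon)^2$. By convexity, $\|v_i-c_i\|\le\sqrt{N+1}\,\lambda(z_i)$ at all times, for every $i\le k'$.

Let $(x,\rho)$ and $(x',\rho')$ be appended requests in list $j$. There is a seed $z_i$ with $\lambda(z_i)\le2\rho'$ and $\|z_i-x'\|\le8\rho'$. The triangle inequality along $v_i,c_i,z_i,x',c_j$ gives, at all times,
$$\|v_i-c_j\|\le(2\sqrt{N+1}+4+8+1)\rho'\le N\rho'.$$
When $x$ was drawn, we had $\rho\le\|x-v_i\|\le(1-\varepsilon)\rho+N\rho'$. Thus $\rho\le N\rho'/\varepsilon$.

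**The variance grows too fast.** Let $\omega_1,\dots,\omega_N$ be the weights of the appended requests in list $j$. Let $\Phi$ be the weighted sum of squared distances from the points of this list to its mean. Appending a point $x$ of weight $\omega_t$ to a nonempty list of total weight $\Omega$ increases $\Phi$ by
$$\frac{\Omega}{\Omega+\omega_t}\,\omega_t\|x-v_j\|^2\ \ge\ 1-\frac{\omega_t}{\omega_1+\dots+\omega_t}.$$
Summing over $t\ge2$, we find that at the end
$$\Phi\ \ge\ N-1-\ln\frac{\omega_1+\dots+\omega_N}{\omega_1}\ \ge\ N-1-\ln(N^3/\varepsilon^2).$$
On the other hand, replacing the mean by $c_j$ shows that $\Phi\le(1-\varepsilon)(N+1)$. These two bounds contradict (12). ∎
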